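# The Exact Number of Projections for Efficient Sliced $L^p$ Distributional Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced $L^p$ distributional balancing (SLDB) builds outcome-free weights by matching covariate distributions along $L_n$ random directions. Zhang, Chen and Park (2026) proved that the resulting estimator of the average treatment effect is efficient when $L_n$ grows faster than the sample size $n$ and both nuisance functions are smooth. We determine how many directions are needed. Let the outcome regression and the inverse propensity score have Sobolev smoothness $s$ and $t\ge0$ in dimension $d\ge2$. For every $p\in[1,\infty)$, and for explicit ranges of $(s,t)$ and of the penalty, the worst-case mean absolute error has exact order
$$n^{-1/2}+L_n^{-(s+t)/(d-1)}.$$
If $L_n\gtrsim n^{(d-1)/\{2(s+t)\}}$, the estimator is efficient at every law in the model. Otherwise there is a fixed law at which it is not even $\sqrt n$-consistent. Under the smoothness assumptions of Zhang et al., $o(\sqrt n)$ directions suffice. The result also allows a propensity score with no smoothness and, for $p\ge2$, any outcome smoothness above $d/2$.

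## 1 Introduction

Weighting adjusts an observational study for confounding before any outcome is examined. Distributional balancing does so by minimising a distance between entire covariate distributions, which spares the analyst the choice of a propensity model or a list of moments. Kernel distances are the usual choice (Kallus, 2020; Huling and Mak, 2024), but they involve all pairs of units and are costly in large samples.

Zhang, Chen and Park (2026) proposed SLDB, which compares one-dimensional projections of the covariates along $L_n$ random directions. After sorting, one evaluation of its objective costs $\mathcal O(nL_n)$. Their main theorem gives semiparametric efficiency when $L_n\gtrsim n^{1+\alpha}$ for some $\alpha>0$. At that size, a single evaluation costs more than forming a kernel matrix. This leaves a basic question open.

> *How many directions are necessary and sufficient for sliced balancing to be efficient?*

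We answer it for the estimator exactly as they defined it. The paper makes four contributions.

- (a) *Exact risk.* We find the order of the worst-case error for every sequence $L_n$, with no logarithmic gap. No other data-independent choice of directions improves this order.
- (b) *Threshold for efficiency.* Over a stated range of penalties, efficiency throughout the model is equivalent to $L_n\gtrsim n^{(d-1)/\{2(s+t)\}}$.
- (c) *Weaker assumptions.* We remove the smoothness condition on the propensity score, lower the smoothness required of the outcome regression, and widen the range of penalties.
- (d) *Computation.* Every case of the threshold is sublinear in $n$, so each iteration has subquadratic cost. For $p=2$ and smooth nuisance functions, the whole optimisation takes $o(n^{7/4})$ operations.

Section 2 fixes notation and reviews earlier work. Section 3 describes the estimator and the functions it balances. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A–C.

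## 2 Preliminary

### 2.1 Setup

We observe $n$ independent copies of $(X,A,Y)$, where $X\in\mathcal X=[0,1]^d$ with $d\ge2$, and $A\in\{0,1\}$. Write $P_X$ for the law of $X$, and put
$$e_a(x)=P(A=a\mid X=x),\quad \mu_a(x)=\mathbb E(Y\mid A=a,X=x),\quad \sigma_a^2(x)=\mathrm{Var}(Y\mid A=a,X=x).$$
The target is $\tau=\mathbb E\{Y(1)-Y(0)\}$, where $Y(0),Y(1)$ are the potential outcomes. We write $\mathbb P_n$ for the sample mean and $\|\cdot\|_v$ for the usual norm of the Sobolev space $\mathcal W^{v,2}(\mathcal X)$, with $\mathcal W^{0,2}=L^2$.

**Assumption 1 (Causal Inference).** $Y=Y(A)$; each $Y(a)$ is independent of $A$ given $X$; and $\eta\le e_1\le1-\eta$ for a constant $\eta\in(0,1/2)$.

Under this assumption $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. The efficient influence function is
$$\varphi=\mu_1(X)-\mu_0(X)-\tau+\frac{2A-1}{e_A(X)}\{Y-\mu_A(X)\},$$
and $\sigma^2_{\rm ATE}=\mathbb E\varphi^2$ is the efficiency bound (Hahn, 1998).

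### 2.2 Balancing Weights and Existing Approaches

Let $\Omega$ be the set of non-negative $w\in\mathbb R^n$ that sum to one within each treatment group. Let $F_n$ be the empirical law of the covariates, and let $F_{n,a,w}$ be their $w$-weighted law in group $a$. Balancing methods choose $w\in\Omega$ to bring each $F_{n,a,w}$ close to $F_n$.

The closest result is Theorem 1 of Zhang et al. (2026). Put
$$r_p=d/2+\max\{1/p,1/2\}.$$
Their theorem proves efficiency of SLDB when $\mu_a$ and $1/e_a$ both have smoothness above $r_p$, the covariate density is bounded above and below, the penalty satisfies $\lambda_n\asymp n^{-\alpha}$ with $0<\alpha<1/(2d-1)$, and $L_n\gtrsim n^{1+\alpha}$. For $\alpha=0$ it proves $\sqrt n$-consistency without conditions on the density or on propensity smoothness.

Efficiency without outcome augmentation is also known for other criteria. Hirshberg, Maleki and Zubizarreta (2019) prove it for kernel weights with little or no propensity smoothness. Kong (2025) proves it for a Donsker class that contains multiples of both nuisance functions. These results balance a fixed function class and do not address a finite random set of projections. Related budget questions have been studied for random features in regression (Rudi and Rosasco, 2017) and in two-sample testing (Choi and Kim, 2024).

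Our proofs draw on several existing ideas.

- The order $L^{-s/(d-1)}$ for best approximation by $L$ ridge functions is classical (Petrushev, 1998; Maiorov, 1999). We need it for random directions and with control of the profiles. For this we combine Radon inversion, as used by Mao, Siegel and Xu (2024) and He and Tian (2026), with the multilevel residual correction of Krieg (2019).
- Comparing the minimiser with infeasible weights is standard (Kallus, 2020; Hirshberg and Wager, 2021). Our comparison weights adapt the stratification argument of discrepancy theory (Beck and Chen, 1987).
- The lower bound uses functions with vanishing projections, known in tomography as ghosts (Logan, 1975; Louis, 1981).

## 3 Methodology

### 3.1 The Sliced $L^p$ Estimator

Fix $p\in[1,\infty)$. Draw $\theta_1,\dots,\theta_{L_n}$ independently from the uniform law $\sigma$ on $\mathbb S^{d-1}$, independently of the data. For a law $F$, let $F^\theta$ be the distribution function of $\theta^\top X$ under $F$, and set
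$$\widehat\rho_p(F,G)=\frac1{L_n}\sum_{\ell=1}^{L_n}\Big\{\int|F^{\theta_\ell}(z)-G^{\theta_\ell}(z)|^p\,dz\Big\}^{2/p}.$$
The SLDB weights $\widehat w$ minimise over $\Omega$ the objective
$$\widehat\rho_p(F_{n,1,w},F_n)+\widehat\rho_p(F_{n,0,w},F_n)+\widehat\rho_p(F_{n,1,w},F_{n,0,w})+\lambda_n\|w\|_2^2. \tag{1}$$
The estimator is $\widehat\tau_p=\sum_i\widehat w_i(2A_i-1)Y_i$. If a treatment group is empty, we set $\widehat w=0$.

### 3.2 Implications of Finite Slicing

Write $L=L_n$, $\varepsilon=\lambda_n/n$, $I=[-\sqrt d,\sqrt d]$ and $1/p+1/q=1$. For a signed measure $\zeta$ on $\mathcal X$, put
$$\|\zeta\|_*^2=\frac1L\sum_\ell\Big[\int_I|\zeta\{x:\theta_\ell^\top x\le z\}|^p\,dz\Big]^{2/p}.$$
For $\gamma=nw$, define
$$\zeta_a(\gamma)=\frac1n\sum_i\{\mathbf 1(A_i=a)\gamma_i-1\}\delta_{X_i},\qquad \mathcal I(\gamma)^2=\|\zeta_0(\gamma)\|_*^2+\|\zeta_1(\gamma)\|_*^2+\|\zeta_1(\gamma)-\zeta_0(\gamma)\|_*^2.$$
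The objective (1) is then $\mathcal I(\gamma)^2+\varepsilon\|\gamma\|_n^2$, where $\|\gamma\|_n^2=n^{-1}\sum_i\gamma_i^2$. We write $\widehat\gamma=n\widehat w$.

A *ridge sum* is a function $g(x)=c+L^{-1}\sum_\ell G_\ell(\theta_\ell^\top x)$ with $G_\ell\in C^1(I)$. Its size, for the given representation, is defined by $|g|^2=L^{-1}\sum_\ell\|G_\ell'\|_{L^q(I)}^2$. If $\zeta(\mathcal X)=0$, integration by parts followed by the Hölder and Cauchy–Schwarz inequalities gives
$$\Big|\int g\,d\zeta\Big|\le|g|\,\|\zeta\|_*. \tag{2}$$
Thus SLDB balances ridge sums. How well it balances another function $f$ is governed by
$$K(f)^2=\inf_g\big\{\|f-g\|_{L^2(P_X)}^2+\varepsilon|g|^2\big\},\qquad \kappa(f)=\{\mathbb EK(f)^2\}^{1/2},$$
where the expectation is over the directions. Both $K$ and $\kappa$ are seminorms.

Our analysis rests on these quantities. It never requires $\widehat\rho_p$ to be close to its average over the whole sphere, and this is why far fewer directions suffice.

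## 4 Theory

### 4.1 Exact Risk and the Threshold for Efficiency

**Assumption 2 (Outcome Variance).** $\sigma_a^2(x)\le\bar\sigma^2$ for a constant $\bar\sigma>0$.

**Assumption 3 (Covariate Density).** $X$ has a density with values in $[\underline f,\overline f]$, where $0<\underline f\le1\le\overline f<\infty$.

**Assumption 4 (Smoothness).** $\|\mu_a\|_s\le R$ and $\|1/e_a\|_t\le R$, where $R>2$, $t\ge0$ and
$$s>\frac d{d+1}\max\{r_p,t\}.$$

When $t=0$ and $R\ge1/\eta$, the condition on $1/e_a$ follows from overlap. For $p\ge2$ and $t=0$, the condition on $s$ reads $s>d/2$. This is the threshold for $\sqrt n$-estimation over Hölder classes without propensity smoothness (Robins et al., 2009). For every $p$ the condition implies $s>d/2$, so $\mu_a$ is bounded; we use its continuous version.

Let $\mathcal M$ be the set of laws that satisfy Assumptions 1–4 with given constants.

**Assumption 5 (Penalty).** For some $\beta$ with $\beta>\max\{r_p,t\}$ and $s\le\beta<s(1+1/d)$, and for all large $n$,
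$$(\log n)^2\,n^{1-\frac{s(1+1/d)}{s+t}}\ \le\ \lambda_n\ \lesssim\ n^{1-\frac\beta{s+t}}.$$

Such a $\beta$ exists by Assumption 4, and the range of penalties is then non-empty. The lower limit controls the noise in the weights. The upper limit controls their shrinkage.

**Theorem 1.** *Fix $p\in[1,\infty)$, let Assumption 5 hold, and put*
$$L_n^*=n^{\frac{d-1}{2(s+t)}}.$$

*(a) For every sequence $L_n\ge1$,*
$$\sup_{P\in\mathcal M}\mathbb E|\widehat\tau_p-\tau|\ \asymp\ n^{-1/2}+L_n^{-(s+t)/(d-1)}.$$
*The lower bound holds for any directions that are independent of the data, whether random or deterministic. It needs only the lower limit on $\lambda_n$.*

*(b) If $\liminf L_n/L_n^*>0$, then at every $P\in\mathcal M$,*
$$\frac1n\sum_i\Big\{n\widehat w_i-\frac1{e_{A_i}(X_i)}\Big\}^2+\frac n{\lambda_n}\sum_a\widehat\rho_p(F_{n,a,\widehat w},F_n)=o_p\big(n^{-t/(s+t)}\big)$$
*and*
$$\widehat\tau_p-\tau=\mathbb P_n\varphi+o_p(n^{-1/2}). \tag{3}$$
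*In particular, $\sqrt n(\widehat\tau_p-\tau)\xrightarrow{d}\mathcal N(0,\sigma^2_{\rm ATE})$.*

*(c) If $\liminf L_n/L_n^*=0$, there is a law $P\in\mathcal M$, not depending on $n$, under which $\sqrt n(\widehat\tau_p-\tau)$ is not bounded in probability.*

By parts (b) and (c), three statements are equivalent: efficiency at every law in $\mathcal M$, $\sqrt n$-consistency at every law in $\mathcal M$, and $L_n\gtrsim L_n^*$.

The exponent has a simple explanation. A set of $L$ directions resolves frequencies up to $k\asymp L^{1/(d-1)}$. The unresolved parts of $\mu_a$ and $1/e_a$ have sizes $k^{-s}$ and $k^{-t}$, and the bias is their product. Conversely, a wave at a large constant multiple of this frequency can be hidden from all $L$ projections. If that wave enters both the propensity score and the outcome, the weights leave its confounding in place.

Table 1 specialises the theorem to $s>r_p$, the outcome smoothness assumed by Zhang et al.

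| | Zhang et al. (2026) | Theorem 1, $t=0$ | Theorem 1, $t=s$ |
|---|---|---|---|
| Smoothness of $1/e_a$ | above $r_p$ | none | $s$ |
| Penalty $\lambda_n\asymp n^{c}$ | $-\frac1{2d-1}<c<0$ | $-\frac1d<c\le0$ | $\frac{d-1}{2d}<c<\frac12$ |
| Order of $L_n$ | $n^{1-c}$ | $n^{(d-1)/(2s)}=o(n)$ | $n^{(d-1)/(4s)}=o(\sqrt n)$ |
| Necessity of this order | not claimed | proved | proved |

*Table 1: Conditions for efficiency when $s>r_p$.*

The case $t=0$ covers every tuning allowed in their efficiency result and drops their propensity condition. The case $t=s$ shows that their propensity condition, combined with a growing penalty, halves the exponent. For example, with $d=10$, $p=2$ and $s=t=6$, the threshold is $n^{3/8}$.

**Remark 1 (Computation).** The proofs use optimality only in (A.5). They therefore apply to any outcome-free $w\in\Omega$ whose objective is within $\lambda_n/n^2$ of the minimum. For $p=2$ the objective is quadratic, with Hessian eigenvalues between $2\lambda_n$ and $2\lambda_n+Cn$. Accelerated projected gradient descent reaches the required accuracy in $\mathcal O(\sqrt{n/\lambda_n}\log n)$ iterations (Nesterov, 2004), each of cost $\mathcal O(nL_n+n\log n)$. Take $t=s>r_2$, $L_n\asymp L_n^*$ and $\lambda_n=n^c$ with $c$ close to $1/2$. The total cost, including sorting, is then $o(n^{7/4})$.

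### 4.2 Arbitrary Covariate Distributions

Discrete covariates violate Assumption 3. In that setting Zhang et al. obtain $\sqrt n$-consistency with a fixed penalty. Their hypotheses in fact give efficiency.

**Theorem 2.** *Let $P_X$ be any law on $\mathcal X$. Suppose that Assumptions 1 and 2 hold and that $\mu_0,\mu_1$ are continuous elements of $\mathcal W^{s,2}(\mathcal X)$ with $s>r_p$. If $\lambda_n\asymp1$ and $L_n\gtrsim n$, then $n^{-1}\sum_i\{n\widehat w_i-1/e_{A_i}(X_i)\}^2=o_p(1)$ and (3) holds.*

For $d\ge2$, Theorems 1 and 2 together contain and strengthen parts (b) and (c) of their Theorem 1.

## 5 Discussion

The number of directions that SLDB needs is set by the combined smoothness $s+t$. It is always sublinear in $n$ in the model $\mathcal M$, and it does not depend on $p$.

The results have four limits.

- The lower bounds concern SLDB with a penalty at or above the lower limit in Assumption 5. They do not cover smaller penalties, and they are not lower bounds over all estimators.
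- For $p<2$, the required outcome smoothness exceeds $d/2$, though by less than $1/2$. We do not know whether this loss is necessary.
- We bound the discrepancy along the sampled directions. We make no claim about its average over the sphere, which Zhang et al. also control with their larger $L_n$.
- The tuning depends on $(s,t)$. Choosing it from the data, and studying finite-sample behaviour, remain open.

## Appendix A: The Weights and the Bias

Throughout, $n$ is large. The constants $C,c>0$ do not depend on $n$, on $L$ or on the directions $\Theta=(\theta_\ell)_{\ell\le L}$. In the proof of Theorem 1 they are uniform over $\mathcal M$ unless a particular law has been fixed. Put
$$k_*=n^{1/\{2(s+t)\}},\qquad J=\lceil\varepsilon^{-1/(d+1)}\rceil,\qquad \nu^2=J^d/n.$$
Since $2d/(d+1)\ge4/3$, the lower limit in Assumption 5 gives
$$n^{-1}\le\nu^2\le Ck_*^{-2t}(\log n)^{-4/3}. \tag{A.1}$$

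We identify a pair of functions $u=(u_0,u_1)$ with the vector $(u_{A_i}(X_i))_{i\le n}$. Given $\Theta$, call $u$ *admissible* if, for both $a$:

- $1\le u_a\le\max\{4,1/\eta\}$;
- the signed measure $\bar\zeta_a=(e_au_a-1)P_X$ gives mass zero to every half-space $\{\theta_\ell^\top x\le z\}$.

Taking $z=\sqrt d$ shows that $\bar\zeta_a(\mathcal X)=0$. The pair $\gamma^*=(1/e_0,1/e_1)$ is always admissible.

**Lemma 1.** *Suppose that Assumptions 1 and 3 and the lower limit in Assumption 5 hold. For any directions and any admissible $u$,*
$$\mathbb E\big[\|\widehat\gamma-u\|_n^2+\mathcal I(\widehat\gamma)^2/\varepsilon\ \big|\ \Theta\big]\le C\{K(u_0)^2+K(u_1)^2+\nu^2\}.$$

*Proof.* We condition on $\Theta$ throughout.

*Step 1: comparison weights.* Partition $\mathcal X$ into $J^d$ cubes $Q$ of side $1/J$. Split the indices into fixed halves $\mathcal H_1,\mathcal H_2$, and write $j'$ for the half other than $j$. Fix an arm $a$ and set $T_i=\mathbf 1(A_i=a)$, $\xi_i=T_iu_a(X_i)-1$, and
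$$N_{Q,j}=\sum_{i\in\mathcal H_j}T_i\mathbf 1_Q(X_i),\qquad V_{Q,j}=\sum_{i\in\mathcal H_j}\{\xi_i\mathbf 1_Q(X_i)-\bar\zeta_a(Q)\}.$$
The summands of $V_{Q,j}$ are bounded and centred, with variance at most $CP_X(Q)$.

Let $c_0=\eta\underline f/6$. Let $\mathcal E$ be the event that
$$N_{Q,j}\ge c_0nJ^{-d}\ge|V_{Q,j}|\quad\text{for all }Q,j\text{ and both arms}.$$
Bernstein's inequality gives $P(\mathcal E^c)\le CJ^d\exp(-cn/J^d)$. By (A.1), this is smaller than any power of $1/n$.

On $\mathcal E$, for $i\in\mathcal H_j$ with $A_i=a$ and $X_i\in Q$, define
$$\widetilde\gamma_i=u_a(X_i)-V_{Q,j'}/N_{Q,j}.$$
Each half thus corrects the cell errors of the other. These weights are non-negative. They sum to $n$ in arm $a$, because $\sum_{Q,j}V_{Q,j}=\sum_i\xi_i$. Hence $\widetilde\gamma/n\in\Omega$. Since $\sum_{Q,j}\mathbb EV_{Q,j}^2\le Cn$, we also have
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\widetilde\gamma-u\|_n^2\big]\le CJ^d/n=C\nu^2. \tag{A.2}$$

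*Step 2: their imbalance.* Fix $H=\{\theta_\ell^\top x\le z\}$. Let $\pi_{Q,j}$ be the fraction of the units counted by $N_{Q,j}$ that lie in $H$. If $N_{Q,j}=0$, use the value of $\mathbf 1_H$ at the centre of $Q$. Define $\Delta_j(x)=\mathbf 1_H(x)-\pi_{Q,j}$ for $x\in Q$. Because $\bar\zeta_a(H)=0$, on $\mathcal E$ we have
$$n\,\zeta_a(\widetilde\gamma)(H)=\sum_{j=1}^2\sum_{i\in\mathcal H_j}\Big\{\xi_i\Delta_{j'}(X_i)-\int\Delta_{j'}\,d\bar\zeta_a\Big\}.$$
Given the half $j'$, the terms of the inner sum are independent, bounded and centred. The function $\Delta_{j'}$ vanishes on every cube contained in $H$ or in its complement. Each term therefore has variance at most $C\Sigma(z)$, where
$$\Sigma(z)=P(|\theta_\ell^\top X-z|\le\sqrt d/J).$$
Put $\bar p=\max\{p,2\}$. Rosenthal's inequality bounds the $\bar p$-th absolute moment of a sum of independent, bounded, centred variables of total variance $v$ by $C(v^{\bar p/2}+v)$. Thus
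$$\mathbb E\big[\mathbf 1_{\mathcal E}|n\,\zeta_a(\widetilde\gamma)(H)|^{\bar p}\big]\le C\big[\{n\Sigma(z)\}^{\bar p/2}+n\Sigma(z)\big]. \tag{A.3}$$
Assumption 3 gives $\Sigma(z)\le C/J$, and $J\le n$. So the right-hand side is at most $C(n/J)^{\bar p/2}$.

Integrate over $z\in I$, apply the Hölder and Jensen inequalities, and average over $\ell$. This gives $\mathbb E[\mathbf 1_{\mathcal E}\|\zeta_a(\widetilde\gamma)\|_*^2]\le C/(nJ)$. Since $\mathcal I^2\le3\sum_a\|\zeta_a\|_*^2$ and $1/\varepsilon\le J^{d+1}$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathcal I(\widetilde\gamma)^2/\varepsilon\big]\le C\nu^2. \tag{A.4}$$

*Step 3: optimality.* Let $g=(g_0,g_1)$ be a pair of ridge sums and put $G=|g_0|+|g_1|$. On $\mathcal E$, the optimality of $\widehat\gamma$ can be written as
$$\frac{\mathcal I(\widehat\gamma)^2}\varepsilon+\|\widehat\gamma-g\|_n^2\le\frac{\mathcal I(\widetilde\gamma)^2}\varepsilon+\|\widetilde\gamma-g\|_n^2+2\sum_a\int g_a\,d\{\zeta_a(\widetilde\gamma)-\zeta_a(\widehat\gamma)\}. \tag{A.5}$$
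By (2), the last term is at most
$$2G\{\mathcal I(\widetilde\gamma)+\mathcal I(\widehat\gamma)\}\le4\varepsilon G^2+\{\mathcal I(\widetilde\gamma)^2+\mathcal I(\widehat\gamma)^2\}/(2\varepsilon).$$
The triangle inequality now yields
$$\|\widehat\gamma-u\|_n^2+\mathcal I(\widehat\gamma)^2/\varepsilon\le C\big\{\|\widetilde\gamma-u\|_n^2+\mathcal I(\widetilde\gamma)^2/\varepsilon+\|u-g\|_n^2+\varepsilon G^2\big\}.$$
On $\mathcal E^c$ the left-hand side is at most $Cn^2$, so that event contributes $o(1/n)$. Take expectations, use (A.2) and (A.4), and minimise over $g$. ∎

Define $D_n^2=\mathbb E[\|\widehat\gamma-\gamma^*\|_n^2+\mathcal I(\widehat\gamma)^2/\varepsilon]$, where the expectation is also over $\Theta$.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and that $\mu_0,\mu_1$ are bounded. Then*
$$\mathbb E|\widehat\tau_p-\tau-\mathbb P_n\varphi|\le C\{\kappa(\mu_0)+\kappa(\mu_1)+n^{-1/2}\}(D_n+n^{-1/2}).$$

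*Proof.* Put $B_a=\int\mu_a\,d\zeta_a(\widehat\gamma)$. Then
$$\widehat\tau_p-\tau-\mathbb P_n\varphi=B_1-B_0+\frac1n\sum_i(2A_i-1)(\widehat\gamma_i-\gamma_i^*)\{Y_i-\mu_{A_i}(X_i)\}.$$
Given the covariates, treatments and directions, the last term is centred and has variance at most $\bar\sigma^2\|\widehat\gamma-\gamma^*\|_n^2/n$. Its mean absolute value is thus at most $\bar\sigma D_n/\sqrt n$.

For a ridge sum $g$, with $T=\mathbf 1(A=a)$,
$$B_a=\int g\,d\zeta_a(\widehat\gamma)+\mathbb P_n\big[T(\widehat\gamma-\gamma^*)(\mu_a-g)\big]+\mathbb P_n\big[(T/e_a-1)(\mu_a-g)\big].$$
Condition on $\Theta$. If neither group is empty, the first term is at most $|g|\,\mathcal I(\widehat\gamma)$ in absolute value, by (2). The second is bounded by the Cauchy–Schwarz inequality. The third is centred, with variance at most $C\|\mu_a-g\|_{L^2(P_X)}^2/n$.

Minimise over $g$ and apply Cauchy–Schwarz in $\Theta$. This gives
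$$\mathbb E|B_a|\le C\kappa(\mu_a)(D_n+n^{-1/2})+C(1-\eta)^n,$$
where the last term accounts for an empty group and is $o(1/n)$. ∎

## Appendix B: Approximation and the Upper Bounds

In this appendix, $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$, and $S_j$ is the Fourier projection onto $\{|\xi|\le2^j\}$, with $S_{-1}=0$.

Let $h=S_jh$ be real. Fourier inversion in polar coordinates gives
$$h(x)=\int G_\theta^h(\theta^\top x)\,d\sigma(\theta),\qquad G_\theta^h(z)=c_d\int_{\mathbb R}|y|^{d-1}\widehat h(y\theta)e^{iyz}\,dy.$$
The profiles $G_\theta^h$ are real and have spectrum in $[-2^j,2^j]$. By Plancherel's theorem, for every integer $i\ge0$,
$$\int\|(G_\theta^h)^{(i)}\|_{L^2(\mathbb R)}^2\,d\sigma=C\int|\xi|^{2i+d-1}|\widehat h(\xi)|^2d\xi\le C2^{j(2i+d-1)}\|h\|^2. \tag{B.1}$$
For $q\ge2$, a function with this spectrum has $L^q$ norm at most $C2^{j(1/2-1/q)}$ times its $L^2$ norm. For $q<2$ we use Hölder's inequality on $I$. Since $1/2-1/q=1/p-1/2$, it follows that
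$$\int\|(G_\theta^h)'\|_{L^q(I)}^2\,d\sigma\le C2^{2jr_p}\|h\|^2,\qquad\int\|G_\theta^h\|_\infty^2\,d\sigma\le C2^{jd}\|h\|^2. \tag{B.2}$$

**Lemma 3.** *Let $\beta>r_p$, $0\le v\le\beta$ and $1\le k\le L^{1/(d-1)}$. For independent uniform directions and $f\in\mathcal W^{v,2}(\mathcal X)$, there is a ridge sum $g$ such that*
$$\mathbb E\|f-g\|_{L^2(\mathcal X)}^2\le Ck^{-2v}\|f\|_v^2,\qquad\mathbb E|g|^2\le Ck^{2(\beta-v)}\|f\|_v^2.$$

*Proof.* Extend $f$ to $\mathbb R^d$ with comparable Sobolev norm. By scaling, assume that the extension has norm one. Let $\delta\in(0,1]$ be a constant chosen below.

Let $j_0$ be the largest integer with $2^{j_0(d-1)}\le\delta k^{d-1}/8$. If $j_0<0$, then $k$ is bounded and $g=0$ suffices. Otherwise $2^{j_0}\asymp k$. Form disjoint batches of directions of sizes
$$M_j=\lceil2^{j(d-1)}/\delta\rceil+\lfloor L/\{4(j+1)^2\}\rfloor,\qquad0\le j\le j_0.$$
Each of the two terms sums over $j$ to at most $L/2$, so enough directions are available. Moreover, $2^{j(d-1)}/M_j\le\delta$ and $L/M_j\le4(j+1)^2$.

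Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\mathcal X$. Starting from $f_0=f$, define
$$h_j=S_jf_j,\qquad \bar h_j(x)=\frac1{M_j}\sum_{\ell\in\text{batch }j}G_{\theta_\ell}^{h_j}(\theta_\ell^\top x),$$
$$Z_j=\chi\,(h_j-\bar h_j),\qquad f_{j+1}=f_j-h_j+Z_j.$$
On $\mathcal X$ we have $f_{j+1}=f_j-\bar h_j$. The ridge sum $g=\sum_{j\le j_0}\bar h_j$ therefore satisfies $f-g=f_{j_0+1}$ on $\mathcal X$.

Put $a_j=(\mathbb E\|f_j\|^2)^{1/2}$. Given the earlier batches, $Z_j$ is an average of $M_j$ independent centred functions. Since $\chi$ has compact support, (B.1) gives, for each fixed integer $i\ge0$,
$$\mathbb E\|Z_j\|_{\mathcal W^{i,2}(\mathbb R^d)}^2\le C2^{2ij}\,\frac{2^{j(d-1)}}{M_j}\,a_j^2\le C2^{2ij}\delta a_j^2. \tag{B.3}$$
By induction, for $j\ge1$,
$$f_j=(1-S_{j-1})f+Z_{j-1}+\sum_{l\le j-2}(1-S_{j-1})Z_l.$$
Fix an integer $M\ge\beta+1$. Apply (B.3) with $i=0$ to $Z_{j-1}$ and with $i=M$ to the other $Z_l$. This gives
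$$a_j\le C2^{-jv}+C_1\sqrt\delta\sum_{l<j}2^{-M(j-l)}a_l,$$
with $C_1$ independent of $\delta$. Since $M-v\ge1$,
$$2^{jv}a_j\le C+C_1\sqrt\delta\max_{l<j}2^{lv}a_l.$$
Choose $\delta$ so that $C_1\sqrt\delta\le1/2$. Then $a_j\le2C2^{-jv}$ for all $j\le j_0+1$, which proves the first bound.

For the second, (B.2) gives $\mathbb E|\bar h_j|^2\le C(L/M_j)2^{2jr_p}a_j^2$. Therefore
$$(\mathbb E|g|^2)^{1/2}\le C\sum_{j\le j_0}(j+1)2^{j(r_p-v)}\le C2^{j_0(\beta-v)}\sum_{j\ge0}(j+1)2^{-j(\beta-r_p)}\le Ck^{\beta-v}.\qquad∎$$

**Proof of the upper bound in Theorem 1(a).** Take $k=\min\{k_*,L^{1/(d-1)}\}$. Assumption 5 gives $\varepsilon\lesssim k_*^{-2\beta}\le k^{-2\beta}$. By Lemma 3 and the upper bound on the density,
$$\kappa(f)\le Ck^{-v}\|f\|_v,\qquad0\le v\le\beta. \tag{B.4}$$
Thus $\kappa(\mu_a)\le Ck^{-s}$. Lemma 1 with $u=\gamma^*$, together with (A.1), gives $D_n\le Ck^{-t}$. Since $n^{-1/2}\le k^{-s-t}$, Lemma 2 yields
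$$\mathbb E|\widehat\tau_p-\tau-\mathbb P_n\varphi|\le Ck^{-s-t}=C\max\{n^{-1/2},L^{-(s+t)/(d-1)}\}.$$
Finally, $\mathbb E|\mathbb P_n\varphi|\le Cn^{-1/2}$. ∎

**Proof of Theorem 1(b).** Now $k\asymp k_*\to\infty$. Fix $P$ and $\delta>0$. Write $1/e_a=f'+f''$ with $f'$ smooth and $\|f''\|_t\le\delta$. By (B.4),
$$\kappa(1/e_a)\le Ck^{-\beta}\|f'\|_\beta+C\delta k^{-t}.$$
Since $\beta>t$ and $\delta$ is arbitrary, $\kappa(1/e_a)=o(k_*^{-t})$. Lemma 1 and (A.1) then give $D_n=o(k_*^{-t})$, which implies the first claim.

Lemma 2 bounds the remainder in (3), in mean absolute value, by $\mathcal O(k_*^{-s})\,o(k_*^{-t})=o(n^{-1/2})$. The central limit theorem completes the proof. ∎

**Proof of Theorem 2.** Let $f\in\mathcal W^{s,2}(\mathcal X)$ with $s>r_p$, and extend it to $\mathbb R^d$. Put $h_j=(S_j-S_{j-1})f$, so that $\|h_j\|\le C2^{-js}$. Define
$$G_\theta=\sum_{j\le j_0}G_\theta^{h_j},\qquad g(x)=L^{-1}\sum_\ell G_{\theta_\ell}(\theta_\ell^\top x).$$
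By (B.2) and Minkowski's inequality, $\mathbb E|g|^2\le C$. Likewise, $g(x)$ has mean $S_{j_0}f(x)$ and variance at most $C/L$ at every $x$. These constants do not depend on $j_0$, and $S_{j_0}f\to f$ uniformly. Hence, for any $P_X$,
$$\kappa(f)^2\le C(L^{-1}+\varepsilon)=\mathcal O(1/n).$$
This applies to $\mu_a$. It also gives $\kappa(1/e_a)\to0$, because smooth functions are dense in $L^2(P_X)$.

Now repeat the proof of Lemma 1 with $u=\gamma^*$ and a *fixed* integer $J$, discarding cubes of probability zero. In the definition of $\mathcal E$, replace $c_0nJ^{-d}$ by $n\eta\min_QP_X(Q)/6$. Then $P(\mathcal E^c)$ is exponentially small, and the left-hand side of (A.2) is $\mathcal O(1/n)$.

Inequality (A.3) still holds, and its right-hand side is at most $Cn^{\bar p/2}\Sigma(z)$. For any $P_X$ we have $\int\Sigma(z)\,dz\le2\sqrt d/J$. Since $\varepsilon\asymp1/n$, the left-hand side of (A.4) is at most $CJ^{-2/\bar p}$, with $C$ independent of $J$.

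Step 3 now gives $\limsup D_n^2\le CJ^{-2/\bar p}$. Letting $J\to\infty$ shows that $D_n\to0$, and Lemma 2 gives (3). ∎

## Appendix C: The Lower Bounds

Let $\mathcal B$ be the ball of radius $1/4$ about the centre of $\mathcal X$. The first lemma constructs uniformly accurate approximations to a wave that are invisible in every sampled direction.

**Lemma 4.** *There is $\varrho>0$, depending only on $d$, with the following property. Fix real $\chi_0,\chi_1\in C_c^\infty(\mathcal B)$. For any integer $m\ge1$ and any law of $\Theta$, there are a non-random $\omega\in\mathbb S^{d-1}$ and real functions $\psi_0,\psi_1$, depending on $\Theta$ and supported in $\mathcal X$, such that*
$$\int\psi_a(x)\mathbf 1(\theta_\ell^\top x\le z)\,dx=0\quad\text{for all }a,\ell,z,$$
$$\sum_a\mathbb E\|\psi_a-\chi_a\cos(m\varrho\,\omega^\top\cdot)\|_\infty\le C\big(Lm^{-(d-1)}+m^{-1}\big).$$
*The constant $C$ depends only on $d,\chi_0,\chi_1$.*

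*Proof.* We construct a Fourier multiplier from an angular factor and a radial factor.

The real homogeneous polynomials of degree $m$ form a space of dimension $d_m\ge m^{d-1}/(d-1)!$. Those vanishing at every $\theta_\ell$ form a subspace of dimension at least $d_m-L$. Take an $L^2(\sigma)$-orthonormal basis $(P_j)$ of this subspace and put $\Pi=d_m^{-1}\sum_jP_j^2$.

For an orthonormal basis of the whole space, the sum of squares is rotation invariant, and so equals $d_m$ on the sphere. Consequently $\Pi$ is a homogeneous polynomial of degree $2m$ with
$$\Pi(\theta_\ell)=0,\qquad0\le\Pi\le1\text{ on }\mathbb S^{d-1},\qquad\int(1-\Pi)\,d\sigma\le L/d_m. \tag{C.1}$$

Next choose a non-zero, real, radial $\Gamma\in C_c^\infty$, supported in $\{|x|\le1/8\}$, with $\widehat\Gamma\ge0$. The self-convolution of a smaller radial bump will do. Multiply $\Gamma$ by a constant so that $\Lambda(\xi)=|\xi|^2\widehat\Gamma(\xi)$ has maximum one. Let this maximum be attained at $|\xi|=\varrho$; necessarily $\varrho>0$. Define
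$$\Psi(\xi)=\Pi(\xi/m)\,\widehat\Gamma(\xi/m)^m=\Pi(\xi/|\xi|)\,\Lambda(\xi/m)^m.$$
This function is even, takes values in $[0,1]$, and vanishes on each line $\mathbb R\theta_\ell$. Its inverse Fourier transform is a differential operator applied to the $m$-fold convolution of $m^d\Gamma(m\,\cdot)$. It is therefore supported in $\{|x|\le1/8\}$.

Put $\phi_a=\chi_a\cos(m\varrho\,\omega^\top\cdot)$ and define $\psi_a$ by $\widehat\psi_a=\Psi\widehat\phi_a$. Then $\psi_a$ is real and supported in $\mathcal X$. Its Fourier transform vanishes on $\mathbb R\theta_\ell$, so the projection of the measure $\psi_a\,dx$ along $\theta_\ell$ is zero. This proves the first claim.

Since $\widehat\chi_a$ decays rapidly and $\Psi$ is even,
$$\|\psi_a-\phi_a\|_\infty\le C\int\{1-\Psi(m\varrho\omega+y)\}(1+|y|)^{-d-3}\,dy.$$
Use $1-\Psi\le(1-\Pi)+(1-\Lambda^m)$, with the arguments shown above. The function $\Lambda$ has bounded second derivatives and a maximum at $\varrho\omega$, so
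$$1-\Lambda(\varrho\omega+y/m)^m\le m\{1-\Lambda(\varrho\omega+y/m)\}\le C|y|^2/m.$$
This part contributes at most $C/m$.

For the other part, average over $\omega\sim\sigma$. The measure $(1+|y|)^{-d-3}dy\,d\sigma(\omega)$ is invariant under joint rotations, so under it the direction of $m\varrho\omega+y$ is uniform. By (C.1), this part contributes at most $CL/d_m$.

The required bound thus holds on average over $\omega$, after taking the expectation in $\Theta$. It therefore holds for some fixed $\omega$. ∎

We next define a submodel. Let $\mathbb A_v$ be the Banach space of real functions on $\mathbb R^d$ with finite norm
$$\|h\|_{\mathbb A_v}=(2\pi)^{-d}\int(1+|\xi|)^v|\widehat h(\xi)|\,d\xi.$$
This norm is submultiplicative and dominates $\|h\|_\infty$. It also dominates a constant multiple of the Sobolev norm $\|h\|_v$ on $\mathcal X$. Schwartz functions are dense in $\mathbb A_v$.

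For small $(h,f)\in\mathbb A_t\times\mathbb A_s$, let $P_{h,f}$ be the law under which
$$X\text{ is uniform on }\mathcal X,\qquad e_1=(1+h)/2,\qquad Y(a)=af(X)+\bar\sigma Z,$$
where $Z$ is standard normal and independent of $(X,A)$. Here $\tau=\int_{\mathcal X}f$.

Below, $\pm$ means $+$ for $a=1$ and $-$ for $a=0$. We have $1/e_a=2+2\sum_{j\ge1}(\mp h)^j$, and also $R>2$ and $\eta<1/2$. Hence there is $c_*\in(0,1/4]$ such that $P_{h,f}\in\mathcal M$ on the open set
$$U=\{(h,f):\|h\|_{\mathbb A_t}<c_*,\ \|f\|_{\mathbb A_s}<c_*\}.$$

**Lemma 5.** *Assume the lower limit in Assumption 5, and let the directions be independent of the data. Let $U'\subset U$ be an open neighbourhood of a pair $(h,f)$ with $h$ Schwartz. Put $u_a^\circ=2/(1\pm h)$ and $\kappa^\circ=\kappa(u_0^\circ)+\kappa(u_1^\circ)$, computed for uniform $X$.*

*There are constants $C_0,c>0$, depending on $(h,f)$ and $U'$, for which the following holds with $m=\lceil C_0L^{1/(d-1)}\rceil$. There are two pairs in $U'$, depending on $n$ only through $L$ and the law of $\Theta$, such that if $\kappa^\circ+\nu\le cm^{-t}$, then under at least one of the two corresponding laws,*
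$$P\big(|\widehat\tau_p-\tau|\ge cm^{-s-t}\big)\ge3/8.$$

*Proof.* Fix a non-zero $\chi\in C_c^\infty(\mathcal B)$ with $0\le\chi\le1$. Apply Lemma 4 to $\chi_a=\chi u_a^\circ/2$, and put
$$\phi=\chi\cos(m\varrho\,\omega^\top\cdot),\qquad\phi_a=\phi\,u_a^\circ/2.$$
Uniformly in $\omega$, we have $\|\phi\|_{\mathbb A_v}\le Cm^v$. For large $m$ we also have $\int\phi^2\ge c_\chi:=\frac14\int\chi^2$.

Let $b=c_1m^{-t}$ and $b'=c_1m^{-s}$. Choose $c_1\le1/4$ so small that, for all $m$ and $\omega$, both pairs
$$(h+b\phi,\ f),\qquad(h+b\phi,\ f+b'\phi)$$
lie in $U'$. The two laws share the propensity score $e_a=\{1\pm(h+b\phi)\}/2\ge3/8$. It satisfies $e_au_a^\circ=1\pm b\phi_a$.

Let $\delta\in(0,1/2]$ be a constant chosen below. By Lemma 4 and Markov's inequality, we can take $C_0$ so large that
$$\mathcal A=\Big\{\max_a\|\psi_a-\phi_a\|_\infty\le\delta\Big\}$$
has probability at least $7/8$. On $\mathcal A$, set $u_a=(1\pm b\psi_a)/e_a$. Then $|u_a-u_a^\circ|\le3b\delta\le3/8$. As $u_a^\circ\in[8/5,8/3]$, we get $u_a\in[1,4]$. Moreover, $e_au_a-1=\pm b\psi_a$ has vanishing projections. So $u$ is admissible.

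Since $K(u_a)\le K(u_a^\circ)+3b\delta$, Lemma 1 gives
$$\mathbb E\big[\mathbf 1_{\mathcal A}\|\widehat\gamma-u^\circ\|_n\big]\le C(b\delta+\kappa^\circ+\nu), \tag{C.2}$$
with $C$ independent of $\delta$ and $C_0$. The weights thus stay near $u^\circ$ and do not respond to the perturbation $b\phi$.

Couple the two laws through the same covariates, treatments, noise and directions. The weights then coincide, and the two values of $\widehat\tau_p-\tau$ differ by $b'W$, where
$$W=\Big\{\mathbb P_n(Au_1^\circ\phi)-\int\phi\Big\}+\mathbb P_n\big[A(\widehat\gamma-u^\circ)\phi\big].$$
The term in braces has variance at most $C/n\le C\nu^2$ and mean
$$\bar W=b\int\frac{\phi^2}{1+h}\ge\frac45c_\chi b.$$
Together with (C.2), this gives $\mathbb E[\mathbf 1_{\mathcal A}|W-\bar W|]\le C(b\delta+\kappa^\circ+\nu)$.

Choose $\delta$, and then $c$, so that the last bound is at most $c_\chi b/32$. By Markov's inequality, $W\ge c_\chi b/2$ with probability at least $3/4$. On that event, one of the two errors is at least $c_\chi bb'/4$ in absolute value. One of the two laws therefore has an error of this size with probability at least $3/8$. Decreasing $c$ if necessary completes the proof. ∎

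**Proof of the lower bound in Theorem 1(a).** Under $P_{0,0}$, condition on the covariates, treatments and directions. If neither group is empty, $\widehat\tau_p$ is centred normal with variance $\bar\sigma^2\|\widehat w\|_2^2\ge\bar\sigma^2/n$. The worst-case error is thus at least $cn^{-1/2}$, which settles the case $L\ge L_n^*$.

If $L<L_n^*$, apply Lemma 5 with $h=f=0$ and $U'=U$. Here $u_a^\circ=2$ is a ridge sum of size zero, so $\kappa^\circ=0$ for all directions and all penalties. Since $m\lesssim k_*$, (A.1) gives $\nu=o(m^{-t})$. The worst-case error is therefore at least a constant multiple of $m^{-s-t}\asymp L^{-(s+t)/(d-1)}$. ∎

**Proof of Theorem 1(c).** Choose a subsequence along which $L_n/L_n^*\to0$ and $L_n$ either is constant or tends to infinity.

If $L_n$ is constant, apply Lemma 5 with $h=f=0$. The integer $m$ and the two laws do not change along the subsequence, and $\nu\to0$. Under one of these laws, the error exceeds a fixed positive constant with probability at least $3/8$ for infinitely many $n$. This proves the claim in this case.

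Now let $L_n\to\infty$ along the subsequence. Suppose, for a contradiction, that $\sqrt n(\widehat\tau_p-\tau)$ is bounded in probability at every law in $\mathcal M$. Then $U$ is the union over integers $j\ge1$ of the sets
$$\mathcal F_j=\big\{(h,f)\in U:\ P_{h,f}(\sqrt n\,|\widehat\tau_p-\tau|>j)\le1/4\text{ for all }n\ge j\big\}.$$
For fixed $n$, the law of the sample is continuous in $(h,f)$ in total variation, and $\tau$ is continuous. The displayed probability is therefore lower semicontinuous, so each $\mathcal F_j$ is closed in $U$. By Baire's theorem, some $\mathcal F_j$ contains a non-empty open set $U'$. Pick $(h,f)\in U'$ with $h$ Schwartz.

Along the subsequence, put $k=L_n^{1/(d-1)}$. Then $m\asymp k\to\infty$ and $k=o(k_*)$. The functions $u_a^\circ$ are smooth, so (B.4) gives $\kappa^\circ\lesssim k^{-\beta}=o(m^{-t})$. Also $\nu=o(m^{-t})$ by (A.1).

Lemma 5 thus applies for all large $n$ in the subsequence. It provides a pair in $U'\subset\mathcal F_j$ under which, with probability at least $3/8$,
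$$\sqrt n\,|\widehat\tau_p-\tau|\ge c\,(k_*/m)^{s+t}.$$
The right-hand side tends to infinity, which contradicts the definition of $\mathcal F_j$. ∎
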